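# When are rank-one formulations strong? A classification of constraints on indicator variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex quadratic with indicator variables can be relaxed by writing it as a sum of squares and convexifying each square together with the constraints on the indicators. We determine for which constraints this method is strong for every quadratic. Say that two feasible supports *cross* if each has a variable that the other lacks, and these two variables may be nonzero together. The method is ideal if and only if no two supports cross. It is within a bounded factor of the convex envelope if and only if crossing supports always have a feasible union and a feasible intersection. The factor then lies between $(d+1)/2$ and $d$, where $d$ is the VC dimension of the family of supports, and both bounds are best possible. For all other constraints, the worst-case factor is linear in the condition number. We also characterize the constraints under which a bounded increase of the penalty closes the relaxation gap in $\ell_0$-penalized least squares. The two classifications separate strong hierarchy, weak hierarchy and cardinality constraints from one another.

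## 1 Introduction

For a set $Q\subseteq\{0,1\}^p$ and a $p\times p$ matrix $A\succeq0$, consider

$$Z_Q(A)=\left\{(z,\beta,t)\in Q\times\mathbb R^p\times\mathbb R \;\middle|\; \beta^\top A\beta\le t,\ \beta_i(1-z_i)=0\ \ \forall i\in[p]\right\}.$$

The elements of $Q$ are the supports that $\beta$ is allowed to use. With $A=X^\top X$, this set underlies the regression problem

$$\nu(c)=\min\left\{\|y-X\beta\|_2^2+c^\top z \;\middle|\; z\in Q,\ \beta_i(1-z_i)=0\ \ \forall i\in[p]\right\},\tag{1}$$

where $c\ge0$ is a vector of penalties. Common choices of $Q$ bound the number of features, exclude collinear features [4], or impose strong or weak hierarchy [5].

For diagonal $A$, the standard tool is the perspective reformulation [11, 12]. Atamtürk and Gómez [3] convexify $Z_Q(A)$ when $A$ has rank one and $Q=\{0,1\}^p$, and they treat general matrices by optimizing over decompositions into rank-one terms. Wei, Gómez and Küçükyavuz [18] solve the rank-one case for arbitrary $Q$. They report large computational gains from the resulting decompositions under hierarchy constraints. Shafiee and Kılınç-Karzan [15] extend the rank-one description to sign-constrained variables, and Han and Gómez [13] treat functions of low rank.

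Exact descriptions for general $A$ are also available, but they can have exponential size. Wei, Atamtürk, Gómez and Küçükyavuz [17] use a polytope with one vertex for each element of $Q$, and Choi et al. [7] use decision diagrams. The authors of [17] relate their description to decompositions. They point out that a decomposition can be weak even if each term is convexified ideally, and that its strength could so far be assessed only numerically.

This suggests a question about the rank-one hulls of [18]. *For which sets $Q$ do they give, exactly or approximately, the convex hull for every convex quadratic?* To our knowledge, this question has not been studied.

**Our contributions.** We answer the question for every $Q$. Let $\gamma(Q)$ be the worst-case ratio between the convex envelope and the best bound obtainable from rank-one decompositions. Theorem 1 characterizes the sets with $\gamma(Q)=1$ and those with $\gamma(Q)<\infty$, and determines $\gamma(Q)$ within a factor of two.

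For problem (1), let $\tau(Q)$ be the factor by which the penalties in the relaxation must be increased to guarantee that its value reaches $\nu(c)$. Theorem 2 characterizes the sets containing $\mathbf 0$ with $\tau(Q)<\infty$, and shows that $\tau(Q)\le(p+1)/2$ for all of them. The two theorems lead to the following values.

| Constraints | $\gamma(Q)$ | $\tau(Q)$ |
|---|---|---|
| $z_1\le\dots\le z_p$, or $\mathbf 1^\top z\le1$ | $1$ | $1$ |
| none | $(p+1)/2$ | $(p+1)/2$ |
| disjoint chains of $m$ variables | $(p+1)/(m+1)$ | $(p+1)/(m+1)$ |
| strong hierarchy of width $d$ | in $[\frac{d+1}2,\,d]$ | in $[\frac{d+1}2,\,\frac{d(p+1)}{p+d}]$ |
| weak hierarchy $z_p\le\sum_{i<p}z_i$, $p\ge3$ | $\infty$ | in $[\frac p2,\,\frac{p+1}2]$ |
| $\mathbf 1^\top z\le q$, with $2\le q<p$ | $\infty$ | $\infty$ |

The proofs borrow three classical techniques: uncrossing [10], Cholesky factorization without fill [1, 14], and bounds on weighted completion times [9, 16].

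**Notation.** We identify binary vectors with subsets of $[p]=\{1,\dots,p\}$ and call the elements of $Q$ *members*. We assume that every index lies in some member. A *random member* is a $Q$-valued random variable. The space of vectors in $\mathbb R^p$ supported on $T$ is $\mathbb R^T$, and $z(T)=\sum_{i\in T}z_i$. We write $z>0$ if all entries are positive. We set $0/0=0$, and $s/0=\infty$ for $s>0$.

## 2 Rank-one convexification of $Z_Q(A)$

Our criteria use the graph introduced in [18].

**Definition 1.** For $i\ne j$, write $i\sim j$ if some member contains both $i$ and $j$. The graph on $[p]$ with these edges is $G_Q$.

Write $A\equiv A'$ if two symmetric matrices agree on the diagonal and on the edges of $G_Q$. Their quadratic forms then agree on $\mathbb R^K$ for every clique $K$, and in particular at all feasible points. On $\operatorname{conv}(Q)\times\mathbb R^p$, define the *convex envelope* and the *rank-one bound* by

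$$g_A(z,\beta)=\inf\{t\mid(z,\beta,t)\in\operatorname{cl}\operatorname{conv}Z_Q(A)\},$$

$$r_A(z,\beta)=\sup\Big\{\sum_k g_{h_kh_k^\top}(z,\beta)\;\Big|\;\sum_k h_kh_k^\top\equiv A\Big\}.$$

The supremum is over all finite decompositions, so the decomposition may depend on the point. Both functions are closed and convex, are homogeneous of degree two in $\beta$, and vanish at $\beta=0$. Moreover, $\beta^\top A\beta\le r_A\le g_A$.

Let $\gamma(Q)$ be the least $\gamma\ge1$ such that $g_A\le\gamma\,r_A$ for all $A\succeq0$. Set $\gamma(Q)=\infty$ if there is no such number.

**Definition 2.** Members $S,S'$ *cross* if $i\sim j$ for some $i\in S\setminus S'$ and $j\in S'\setminus S$. The set $Q$ is *cross-free* if no two members cross. It is *uncrossable* if $S\cup S'\in Q$ and $S\cap S'\in Q$ whenever $S,S'$ cross. The *breadth* of $Q$ is the largest size of a clique $K$ such that, for each $k\in K$, some member $R_k$ satisfies $R_k\cap K=\{k\}$.

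The breadth equals one exactly when $Q$ is cross-free. If $Q$ is uncrossable and $|K|\ge2$, then unions and intersections of the $R_k$ give members that meet $K$ in any prescribed subset. Hence the breadth of an uncrossable set with more than one member is its VC dimension.

**Theorem 1.** *Let $Q$ have breadth $d$.*

1. *If $Q$ is uncrossable, then $(d+1)/2\le\gamma(Q)\le d$.*
2. *Otherwise $\gamma(Q)=\infty$. More precisely, for every $\kappa\ge1$ there are a matrix $A\succ0$ with condition number $\kappa$ and a point at which $0<r_A<\infty$ and $g_A\ge\frac{\kappa}{12}r_A$.*

*In particular, $r_A=g_A$ for all $A\succeq0$ if and only if $Q$ is cross-free.*

For comparison, $g_I=\sum_i\beta_i^2/z_i$ for every $Q$ [18, Theorem 3]. Since $g_A\le\lambda_{\max}(A)g_I$, the perspective bound $\lambda_{\min}(A)g_I$ is always within a factor $\kappa$ of $g_A$. In case 2, all rank-one hulls together therefore improve this guarantee by at most an absolute constant.

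We will use the following reduction several times.

**Remark 1.** Let $\psi,\psi'$ be closed convex functions on $\operatorname{conv}(Q)\times\mathbb R^p$ that vanish at $\beta=0$. If $\psi\le\psi'$ whenever $z>0$, then $\psi\le\psi'$ everywhere. Indeed, let $z^0>0$ be the barycenter of $Q$. At the point $(1-s)(z,\beta)+s(z^0,0)$ we have $\psi\le(1-s)\psi'(z,\beta)$, and we let $s\downarrow0$.

For $T\subseteq[p]$ and $z\in\operatorname{conv}(Q)$, let

$$\phi_T(z)=\max\{\Pr(S\cap T\ne\emptyset)\mid S\text{ is a random member with mean }z\}.$$

This is the value of a linear program, and it is continuous in $z$. The next lemma is a form of [18, Theorem 1] that allows zero coefficients.

**Lemma 1.** *Let $z\in\operatorname{conv}(Q)$.*

*(a) If $h\in\mathbb R^T$, then $g_{hh^\top}(z,\beta)\ge(h^\top\beta)^2/\phi_T(z)$.*

*(b) If $\beta\in\mathbb R^K$, and $T=\{i\in K\mid h_i\ne0\}$ is empty or induces a connected subgraph of $G_Q$, then $g_{hh^\top}(z,\beta)\le(h^\top\beta)^2/\phi_T(z)$.*

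*Proof.* (a) If $x\in\mathbb R^S$ and $S$ misses $T$, then $h^\top x=0$. The Cauchy–Schwarz inequality therefore gives $(h^\top\beta)^2\le\phi_T(z)\,t$ on $\operatorname{conv}Z_Q(hh^\top)$. By continuity, this also holds on the closure.

(b) The space $\{u\in\mathbb R^K\mid h^\top u=0\}$ is spanned by the vectors $e_i$ with $i\in K\setminus T$ and the vectors $e_i/h_i-e_j/h_j$ with $i\sim j$ in $T$. Each of these vectors $u$ is supported on a member, so $Z_Q(hh^\top)$ contains a line with direction $(0,u,0)$. The closed convex hull is invariant in these directions. Thus, for $\beta\in\mathbb R^K$, the value $g_{hh^\top}(z,\beta)$ depends on $\beta$ only through $h^\top\beta$.

This settles the case $\phi_T(z)=0$. Otherwise, let $S$ attain $\phi_T(z)$. If $S$ meets $T$, choose $i\in S\cap T$ and put $x=(h^\top\beta)e_i/(h_i\phi_T(z))$. If not, put $x=0$. Then $\mathbb E\,h^\top x=h^\top\beta$ and $\mathbb E(h^\top x)^2=(h^\top\beta)^2/\phi_T(z)$. ∎

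### 2.1 The uncrossable case

We first show that the breadth limits how much the probability of meeting a set can vary among distributions with the same mean.

**Lemma 2.** *If $Q$ has breadth $d$, then $\phi_T(z)\le d\Pr(S\cap T\neq\emptyset)$ for every random member $S$ with mean $z$.*

*Proof.* Choose an inclusion-minimal $N\subseteq T$ such that every member meeting $T$ meets $N$. By minimality, for each $k\in N$ some member meets $N$ exactly in $\{k\}$. Since $S\cap N$ is a clique, it has at most $d$ elements. Hence

$$\phi_T(z)\le z(N)=\mathbb E|S\cap N|\le d\Pr(S\cap T\ne\emptyset).\qquad∎$$

**Proposition 1.** *Let $Q$ have breadth $d$. Suppose that $\mathcal L\subseteq Q$ covers $[p]$ and contains no two crossing members. For every $A\succeq0$ there are $h_1,\dots,h_p$ with $\sum_ih_ih_i^\top\equiv A$ such that*

$$g_A(z,\beta)\le\sum_{i=1}^p\frac{(h_i^\top\beta)^2}{z_i}\le d\sum_{i=1}^pg_{h_ih_i^\top}(z,\beta)\tag{2}$$

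*for all $\beta$ and all $z\in\operatorname{conv}(\mathcal L)$ with $z>0$.*

*Proof.* Let $E_i=\{S\in\mathcal L\mid i\in S\}$, which is nonempty. For $i\neq j$, the sets $E_i,E_j$ are nested if $i\sim j$, because no two members of $\mathcal L$ cross. They are disjoint if $i\not\sim j$. Relabel so that $|E_1|\le\dots\le|E_p|$, and put

$$T_i=\{j\le i\mid E_j\subseteq E_i\}.$$

If $k\in[i]\setminus T_i$, then $E_k$ is disjoint from $E_i$. Consequently no edge of $G_Q$ joins $T_i$ to $[i]\setminus T_i$.

We decompose $A$ in steps $i=p,\dots,1$. Before step $i$, the remaining matrix is positive semidefinite and supported on $[i]\times[i]$. Set its entries between $T_i$ and $[i]\setminus T_i$ to zero. This gives an equivalent positive semidefinite matrix, whose $i$th column has the form $\alpha_i\ell_i$ with $\alpha_i\ge0$, $\ell_i\in\mathbb R^{T_i}$ and $(\ell_i)_i=1$. If the column is zero, take $\ell_i=e_i$. Subtracting $\alpha_i\ell_i\ell_i^\top$ leaves a positive semidefinite matrix supported on $[i-1]\times[i-1]$. The vectors $h_i=\sqrt{\alpha_i}\,\ell_i$ thus satisfy $\sum_ih_ih_i^\top\equiv A$.

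The matrix $L$ with rows $\ell_i^\top$ is unit lower triangular. If $S\in\mathcal L$ and $i\notin S$, then $S$ misses $T_i$. Hence $L$ maps $\mathbb R^S$ into itself, and therefore onto itself.

Let $S$ be a random member of $\mathcal L$ with mean $z$. Define $x\in\mathbb R^S$ by $\ell_i^\top x=\ell_i^\top\beta/z_i$ for $i\in S$. Then $\mathbb E\,Lx=L\beta$, so $\mathbb Ex=\beta$. Moreover,

$$\mathbb E\,x^\top Ax=\sum_i\alpha_i\,\mathbb E(\ell_i^\top x)^2=\sum_i\frac{(h_i^\top\beta)^2}{z_i}.$$

This proves the first inequality. The random member $S$ meets $T_i$ exactly when it contains $i$, so Lemma 2 gives $\phi_{T_i}(z)\le dz_i$. The second inequality follows from Lemma 1(a). ∎

For cross-free $Q$ we may take $\mathcal L=Q$, and $d=1$. By Remark 1, a single decomposition is then ideal at all points.

**Corollary 1.** *If $Q$ is cross-free, then for every $A\succeq0$ there are $h_1,\dots,h_p$ such that*

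$$\operatorname{cl}\operatorname{conv}Z_Q(A)=\Big\{(z,\beta,t)\;\Big|\;z\in\operatorname{conv}(Q),\ \sum_{i=1}^p\frac{(h_i^\top\beta)^2}{z_i}\le t\Big\}.$$

For example, the node sets of the paths that start at the root of a tree form a cross-free family.

### 2.2 The general case

We now prove lower bounds, with no assumption on $Q$. Given $A\succ0$ and $b\in\mathbb R^p$, put

$$f(S)=\max_{x\in\mathbb R^S}\{2b^\top x-x^\top Ax\}.$$

Equivalently, $f(S)$ is the least $\omega\ge0$ such that $(b^\top x)^2\le\omega\,x^\top Ax$ on $\mathbb R^S$.

**Lemma 3.** *Let $\ell$ be an affine function with $f(S)\le\ell(S)$ for all members $S$. Then $g_A(z,\beta)\ge(b^\top\beta)^2/\ell(z)$. In particular, if $f\le\omega$ at all vertices of a face of $\operatorname{conv}(Q)$ containing $z$, then $g_A(z,\beta)\ge(b^\top\beta)^2/\omega$.*

*Proof.* The conditions $(b^\top\beta)^2\le\ell(z)t$, $\ell(z)\ge0$ and $t\ge0$ define a closed convex set containing $Z_Q(A)$. For the second claim, let $\ell$ be $\omega$ plus a large multiple of the slack of an inequality defining the face. ∎

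The next construction is a regression problem in which any $s$ of the features in a clique $K$ explain about $s$ units of the sum of squares.

**Proposition 2.** *Let $K$ be a clique of size $n\geq 1$. Let $z\in\operatorname{conv}(Q)$ satisfy $\phi_T(z)\ge|T|/n$ for all $T\subseteq K$. For every $0<\theta<\frac{n+1}{2z(K)}$ there are $A\succ0$, $b$, $\beta$ and $c\ge0$ such that*

$$f(S)\le c(S)\quad\forall S\in Q,\qquad(b^\top\beta)^2>\theta\,(c^\top z)\,r_A(z,\beta).\tag{3}$$

*Consequently $\gamma(Q)\ge\frac{n+1}{2z(K)}$.*

*Proof.* Assume that $K=[n]$. Let $V$ be the $n\times n$ Vandermonde matrix with rows $(1,\varepsilon i,\dots,(\varepsilon i)^{n-1})$, $i\in K$. Let $U_T$ be the span of the rows indexed by $T$.

Consider the curve $s\mapsto(1,s,\dots,s^{n-1})$. Its successive divided differences at the nodes $\varepsilon i$, $i\in T$, form a basis of $U_T$. As $\varepsilon\downarrow0$ they tend to $e_1,\dots,e_{|T|}$. Hence, in the sense of orthogonal projectors,

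$$U_T\to\operatorname{span}(e_1,\dots,e_{|T|}).\tag{4}$$

Let $L$ be the lower triangular matrix with ones on and below the diagonal, and let $X=LV^{-1}$. Define

$$A=X^\top X\oplus I_{p-n},\qquad b=X^\top\mathbf 1,\qquad\beta=V\mathbf 1,$$

where $b$ and $\beta$ are padded with zeros. With $N=n(n+1)/2$, we have $b^\top\beta=\mathbf 1^\top L\mathbf 1=N$ and $\|L\|_F^2=N$. Fix $\eta>0$ and take $\varepsilon$ sufficiently small.

The value $f(S)$ is the squared norm of the projection of $\mathbf 1$ onto $L(U_{K\setminus S}^\perp)$. By (4) and the triangular form of $L$, this space tends to the span of the last $|S\cap K|$ unit vectors. Thus $f(S)\le(1+\eta)|S\cap K|$. We take $c=(1+\eta)\sum_{i\in K}e_i$.

Now let $h\in\mathbb R^p$, let $h_K$ be its restriction to $K$, and let $T$ be the support of $h_K$. Since $V^\top h_K\in U_T$, (4) gives

$$(h^\top\beta)^2=(\mathbf 1^\top V^\top h_K)^2\le(1+\eta)|T|\,\|V^\top h_K\|^2.$$

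By Lemma 1(b), $g_{hh^\top}(z,\beta)\le(1+\eta)n\|V^\top h_K\|^2$. Every decomposition agrees with $A$ on $K\times K$, because $K$ is a clique. Summing over its terms gives

$$r_A(z,\beta)\le(1+\eta)n\|XV\|_F^2=(1+\eta)nN.$$

Therefore

$$\frac{(b^\top\beta)^2}{(c^\top z)\,r_A(z,\beta)}\ge\frac{n+1}{2(1+\eta)^2z(K)},$$

which proves (3) for small $\eta$. The bound on $\gamma(Q)$ follows from Lemma 3. ∎

We next identify two conditions that are necessary for a bounded ratio. An *induced path* is a triple $i\sim j\sim k$ with $i\ne k$ and $i\not\sim k$.

- **(E)** No two crossing members are adjacent vertices of $\operatorname{conv}(Q)$.
- **(P)** For every induced path $i\sim j\sim k$, at least one of $z_i\le z_j$ and $z_k\le z_j$ is valid for $Q$.

**Proposition 3.** *If (E) or (P) fails, then the conclusion of Theorem 1(2) holds.*

*Proof.* In both cases we take $A=I+Maa^\top$ with $M\ge0$, and $z$ is the midpoint of two members $S,S'$.

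**• (E) fails.** Let $S,S'$ be adjacent vertices, with $i\in S\setminus S'$, $j\in S'\setminus S$ and $i\sim j$. Put $a=e_i+e_j$ and $b=\beta=e_i-e_j$.

On both $\mathbb R^S$ and $\mathbb R^{S'}$ we have $(b^\top x)^2=(a^\top x)^2\le\|x\|^2$. Thus $f(S),f(S')\le1/(1+M)$, and Lemma 3 gives $g_A(z,\beta)\ge4(1+M)$.

Lemma 1(b) with $K=\{i,j\}$ gives $g_{hh^\top}(z,\beta)\le2(h^\top\beta)^2$ for all $h$. Hence $r_A(z,\beta)\le2\beta^\top A\beta=4$. The condition number is $\kappa=1+2M$, so the ratio is at least $\kappa/2$.

**• (P) fails.** There are an induced path $i\sim j\sim k$ and members $S\ni i$, $S'\ni k$ that both miss $j$. Put $a=e_i-e_j+e_k$ and $b=\beta=e_i-e_k$.

A member that misses $j$ contains at most one of $i,k$. As above, $f\le1/(1+M)$ at the vertices of the face $z_j=0$, and $g_A(z,\beta)\ge4(1+M)$.

Write $\beta=u-v$, where $u=e_i+e_j$ and $v=e_j+e_k$. If $h_j=0$, averaging the feasible points $(S,2e_i)$ and $(S',-2e_k)$ gives $g_{hh^\top}(z,\beta)\le2h_i^2+2h_k^2$. If $h_j\ne0$, Lemma 1(b) applies with $K=\{i,j,k\}$. Either $h^\top\beta=0$ or $\phi_T(z)\ge1/2$, so $g_{hh^\top}(z,\beta)\le2(h^\top\beta)^2$. In all cases,

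$$g_{hh^\top}(z,\beta)\le4(h^\top u)^2+4(h^\top v)^2.$$

The vectors $u,v$ are supported on cliques and are orthogonal to $a$. Hence $r_A(z,\beta)\le4u^\top Au+4v^\top Av=16$. Here $\kappa=1+3M$, so the ratio is at least $\kappa/12$. ∎

These two conditions already force the structure in Theorem 1.

**Lemma 4.** *If (E) and (P) hold, then $Q$ is uncrossable.*

*Proof.* Recall that a vertex of a polytope maximizes a linear function unless some adjacent vertex has a larger value.

We first show that *both* inequalities in (P) are valid. Suppose that $z_k\le z_j$ is valid, but some member $S$ contains $i$ and misses $j$. Since $k\notin S$, some adjacent vertex $S'$ contains $k$. Then $j\in S'$ and $i\notin S'$. Thus $S,S'$ cross, contrary to (E).

Now let $S,S'$ be any crossing members, with $i\in S\setminus S'$, $j\in S'\setminus S$ and $i\sim j$. Then $i\sim k$ for every $k\in S'\setminus S$. Otherwise $i\sim j\sim k$ would be an induced path and $S$ would violate $z_i\le z_j$. The same argument with $S,S'$ exchanged shows that each such $k$ is adjacent in $G_Q$ to all of $S\setminus S'$. So $S\cup S'$ is a clique.

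The members $R$ with $S\cap S'\subseteq R\subseteq S\cup S'$ are the vertices of a face. Any two incomparable vertices of this face cross, so by (E) adjacent vertices are comparable. A vertex of maximum cardinality therefore contains all its neighbors in the face. It maximizes every coordinate over the face, and hence equals $S\cup S'$. In the same way, a vertex of minimum cardinality equals $S\cap S'$. ∎

*Proof of Theorem 1.* Part 2 follows from Proposition 3 and Lemma 4.

For the lower bound in part 1, take $K$ and $R_k$ as in Definition 2, with $|K|=d$. Let $z$ be the mean of a uniformly random $R_k$. Then $z(K)=1$ and $\phi_T(z)\ge|T|/d$ for $T\subseteq K$, so Proposition 2 applies.

For the upper bound, we may assume $z>0$ by Remark 1. Among the random members with mean $z$, choose one that maximizes $\mathbb E|S|^2$. Suppose that two members $S,S'$ in its support cross. Move the same small probability from each of them to $S\cup S'$ and $S\cap S'$. This preserves the mean and strictly increases $\mathbb E|S|^2$, a contradiction. Proposition 1 therefore applies to the support, and (2) gives $g_A(z,\beta)\le d\,r_A(z,\beta)$.

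Finally, $Q$ is cross-free exactly when it is uncrossable and $d=1$. ∎

## 3 Penalized regression

The convex envelope accounts for all linear costs on $z$, whereas the penalties in (1) are nonnegative. In this section we show that more sets admit a guarantee under nonnegative penalties.

Assume that $\mathbf 0\in Q$ and that $X$ has full column rank. A ridge term can be absorbed into $X$. With $A=X^\top X$ and $b=X^\top y$, the rank-one relaxation of (1) is

$$\nu_r(c)=\inf\left\{\|y\|^2-2b^\top\beta+r_A(z,\beta)+c^\top z\;\middle|\;z\in\operatorname{conv}(Q),\ \beta\in\mathbb R^p\right\}.$$

Let $\tau(Q)$ be the least $\tau\ge1$ such that

$$\nu_r(c)\le\nu(c)\le\nu_r(\tau c)\qquad\text{for all such }X,\text{ all }y\text{ and all }c\ge0,$$

with $\tau(Q)=\infty$ if there is none. Since $r_A\ge\beta^\top A\beta$, we have $\nu_r(\tau c)\le\tau\nu_r(c)$. So $\tau(Q)$ also bounds the usual integrality gap.

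**Definition 3.** The set $Q$ is *mergeable* if it satisfies (P) and the following condition.

- **(M)** For all members $S,S'$ and every clique $K\subseteq S\cup S'$, some member $R$ satisfies $K\subseteq R\subseteq S\cup S'$.

When $G_Q$ is complete, $Q$ is mergeable exactly when it is closed under unions.

Write $i\preceq j$ if $z_i\le z_j$ is valid for $Q$. A *chain* is a list of distinct indices $i_1\preceq\dots\preceq i_m$.

**Theorem 2.** *Let $\mathbf 0\in Q$. Then $\tau(Q)<\infty$ if and only if $Q$ is mergeable. If $Q$ is mergeable with breadth $d$, and $[p]$ can be partitioned into $w$ chains, then*

$$\frac{d+1}2\le\tau(Q)\le\frac{w(p+1)}{p+w}\le\frac{p+1}2.$$

The proof rounds a matrix of second moments, which the next lemma supplies.

**Lemma 5.** *Let $A\succ0$, $z\in\operatorname{conv}(Q)$ with $z>0$, and $\beta\in\mathbb R^p$. There is a matrix $B\succeq0$ such that $\langle A,B\rangle=r_A(z,\beta)$, $B_{ij}=0$ for distinct nonadjacent $i,j$, and*

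$$h^\top Bh\ge(h^\top\beta)^2/\phi_T(z)\qquad\forall T\subseteq[p],\ h\in\mathbb R^T.\tag{5}$$

*Proof.* On the positive semidefinite cone, the function $H\mapsto r_H(z,\beta)$ is superadditive and positively homogeneous, and hence concave. It is finite, since $r_H\le\lambda_{\max}(H)\sum_i\beta_i^2/z_i$. Let $B$ be a supergradient at the interior point $A$.

By homogeneity, $r_H(z,\beta)\le\langle H,B\rangle$ for all $H\succeq0$, with equality at $A$. Small changes to the entries of $A$ at a nonadjacent pair leave $r_A$ unchanged, so the corresponding entries of $B$ vanish. Taking $H=hh^\top$ and applying Lemma 1(a) gives (5), which also implies $B\succeq0$. ∎

For a permutation $\pi$ of $[p]$, let $P_k=\{l\mid\pi(l)\le\pi(k)\}$.

**Proposition 4.** *Let $Q\ni\mathbf 0$ be mergeable. Let $A,z,\beta$ be as in Lemma 5, and let $t>r_A(z,\beta)$. For every permutation $\pi$ there is a point $(z^\pi,\beta,t)\in\operatorname{conv}Z_Q(A)$ with $z^\pi_k\le\phi_{P_k}(z)$ for all $k$.*

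*Proof.* Define

$$\sigma(j)=\max_{R\in Q:\,j\in R}\ \min_{l\in R}\pi(l).$$

Relabel the indices in nondecreasing order of $\sigma$, with each index keeping its value of $\pi$. Break ties by placing first the index that lies in fewer members.

We claim that $K_j=\{j\}\cup\{i>j\mid i\sim j\}$ is a clique. Otherwise there is an induced path $i\sim j\sim k$ with $i,k>j$, and by (P) we may assume $i\preceq j$. Then $\sigma(i)\le\sigma(j)$. Also, $i$ lies in fewer members than $j$, since a member containing $j$ and $k$ misses $i$. This contradicts $i>j$.

Each $i\in K_j$ has $\sigma(i)\ge\sigma(j)$, so it lies in a member contained in $W_j=\{l\mid\pi(l)\ge\sigma(j)\}$. Applying (M) once for each further element of $K_j$, we obtain a member $R_j$ with $K_j\subseteq R_j\subseteq W_j$.

Take $B$ from Lemma 5 and add a small multiple of the identity, so that $B\succ0$ and $\langle A,B\rangle\le t$. Let $B=VV^\top$ be its Cholesky factorization, with $V$ lower triangular. The $j$th column $v_j$ of $V$ lies in $\mathbb R^{K_j}$. This is the standard no-fill argument [1, 14]: by induction, subtracting $v_jv_j^\top$ changes only entries within the clique $K_j$, so it preserves the zeros at nonadjacent pairs.

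Let $\delta=V^{-1}\beta$. The vector $h=V^{-\top}(\delta_1,\dots,\delta_i,0,\dots,0)^\top$ lies in $\mathbb R^{[i]}$ and satisfies $h^\top\beta=h^\top Bh=\sum_{j\le i}\delta_j^2$. By (5),

$$\sum_{j\le i}\delta_j^2\le\phi_{[i]}(z)\le1\qquad\forall i\in[p].\tag{6}$$

For each $j$ with $\delta_j\neq0$, let $(S,x)=(R_j,v_j/\delta_j)$ with probability $\delta_j^2$. Let $(S,x)=(\emptyset,0)$ with the remaining probability. Then $\mathbb Ex=\beta$ and $\mathbb E\,x^\top Ax\le\langle A,B\rangle\le t$. Let $z^\pi$ be the mean of $S$.

Fix $k$, and let $J=\{j\mid\sigma(j)\le\pi(k)\}$. This is an initial segment of the labels, and $k\in R_j$ implies $j\in J$. By (6), $z_k^\pi\le\phi_J(z)$. By the definition of $\sigma$, every member that meets $J$ meets $P_k$. Hence $\phi_J(z)\le\phi_{P_k}(z)$. ∎

Choosing $\pi$ is a scheduling problem. The next lemma is the bound of Eastman, Even and Isaacs [9], adapted to chains by a decomposition in the manner of Sidney [16]. The constant $(p+1)/2$, obtained for $w=p$, also appears in randomized search on a star [2]. We include a proof.

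**Lemma 6.** *Partition $[p]$ into $w$ ordered lists, and let $a,c\ge0$. Let $z_k$ be the sum of $a_l$ over $k$ and its predecessors in its list. Then some permutation $\pi$, increasing along every list, satisfies*

$$\sum_kc_k\,a(P_k)\le\theta\,c^\top z,\qquad\text{where }\theta=\frac{w(p+1)}{p+w}.$$

*Proof.* By continuity we may assume $a>0$. Suppose first that $\rho_k=c_k/a_k$ is nonincreasing along each list. Let $\pi$ be any ordering by nonincreasing $\rho_k$ that respects the lists. In $L^2(\mathbb R_+)$, let $u_k$ be $a_k$ times the indicator function of $[0,\rho_k]$, and put

$$\Sigma=\Big\|\sum_ku_k\Big\|^2,\qquad\Gamma=\sum_{\text{lists }C}\Big\|\sum_{k\in C}u_k\Big\|^2,\qquad D=\sum_k\|u_k\|^2.$$

Since $\langle u_k,u_l\rangle=a_ka_l\min\{\rho_k,\rho_l\}$, we have

$$\sum_kc_ka(P_k)=\frac{\Sigma+D}2,\qquad c^\top z=\frac{\Gamma+D}2.$$

The Cauchy–Schwarz inequality gives $\Sigma\le w\Gamma$ and $\Sigma\le pD$. Therefore

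$$\theta\Gamma+(\theta-1)D\ge\frac{p+1}{p+w}\Sigma+\frac{w-1}{p+w}\Sigma=\Sigma,$$

which is the required inequality.

In general, consider one list, labeled $1,\dots,m$. Let $C_k=c_1+\dots+c_k$, and set $z_0=C_0=0$. Let $\tilde C_k$ be the value at $z_k$ of the least concave majorant of the points $(z_l,C_l)$, $0\le l\le m$. Put $\tilde c_k=\tilde C_k-\tilde C_{k-1}$.

The ratios $\tilde c_k/a_k$ are nonnegative and nonincreasing. The maximal linear pieces of the majorant divide the list into blocks. On each block the ratio is constant, and $c,\tilde c$ have the same sum. Do this for every list. Since $\sum_kc_kz_k=\sum_ka_k(C_m-C_{k-1})$ on a list, with $\tilde C_k\ge C_k$ and $\tilde C_m=C_m$, we get $\tilde c^\top z\le c^\top z$.

Apply the first case to $\tilde c$, keeping each block consecutive. Then $\Delta_k=a(P_k)-z_k$ is constant on each block, so

$$c^\top\Delta=\tilde c^\top\Delta\le(\theta-1)\,\tilde c^\top z\le(\theta-1)\,c^\top z.\qquad∎$$

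*Proof of Theorem 2.*

**• Upper bound.** By convexity, the infimum defining $\nu_r$ may be restricted to $z>0$. Fix such a $z$, a vector $\beta$, and $t>r_A(z,\beta)$. Let $a\ge0$ consist of the successive increments of $z$ along the $w$ chains, starting from zero. Take $\pi$ and $\theta$ from Lemma 6.

The set $P_k$ meets each chain in an initial segment. A member that meets this segment contains its last element. Hence $\phi_{P_k}(z)\le a(P_k)$, and Proposition 4 gives

$$(z^\pi,\beta,t)\in\operatorname{conv}Z_Q(A),\qquad c^\top z^\pi\le\theta\,c^\top z.\tag{7}$$

Thus $\nu(c)\le\|y\|^2-2b^\top\beta+t+\theta c^\top z$. Taking the infimum gives $\nu(c)\le\nu_r(\theta c)$.

**• Lower bound.** Every pair $(A,b)$ with $A\succ0$ arises from some $(X,y)$. Suppose that (3) holds for some $\theta$. Its first part gives $\nu(c)=\|y\|^2$. Optimizing over multiples of $\beta$ and using its second part gives

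$$\nu_r(\theta c)\le\|y\|^2-\frac{(b^\top\beta)^2}{r_A(z,\beta)}+\theta c^\top z<\|y\|^2.$$

So (3) implies $\tau(Q)\ge\theta$. The choice of $K$ and $z$ in the proof of Theorem 1 now yields $\tau(Q)\ge(d+1)/2$.

**• Necessity.** Suppose that (M) fails for $S,S',K$. Let $W=S\cup S'$, let $n=|K|$, and let $z$ be the midpoint of $S,S'$. Put

$$b=\beta=\sum_{i\in K}e_i,\qquad A=I+M(nI-bb^\top),\qquad M\ge0.$$

Lemma 1(b) gives $r_A(z,\beta)\le2\beta^\top A\beta=2n$. A member $R\subseteq W$ misses an element of $K$. For $x\in\mathbb R^R$ we therefore have $(b^\top x)^2\le(n-1)\|x\|^2$, and so $x^\top Ax\ge(1+M)\|x\|^2$. Hence $f(R)\le p/(1+M)$.

If (P) fails, use the second construction of Proposition 3, with $W=[p]\setminus\{j\}$.

In either case $z\in\mathbb R^W$, we have $f\le p/(1+M)$ on the members contained in $W$, and $(b^\top\beta)^2/r_A(z,\beta)\ge1/4$. Set $c_i=p/(1+M)$ on $W$, and take $c_i$ sufficiently large elsewhere. Then $f(R)\le c(R)$ for all members $R$, while $c^\top z\to0$ as $M\to\infty$. Thus (3) holds for arbitrarily large $\theta$, and $\tau(Q)=\infty$. ∎

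## 4 Special Cases

We now apply the two theorems to the four types of constraints considered in [18].

### 4.1 Unconstrained case and disjoint chains

Let $Q_{d,m}$ have $p=dm$ variables, divided into $d$ groups with the constraints $z_{i_1}\le\dots\le z_{i_m}$ in each group. This models the choice of a degree for each of $d$ features in additive polynomial regression. The case $m=1$ has no constraints.

**Proposition 5.** $\gamma(Q_{d,m})=\tau(Q_{d,m})=\dfrac{dm+1}{m+1}$.

*Proof.* Denote this number by $\theta$. Choose $i\in[p]$ uniformly, and let $S$ be the smallest member containing $i$. Its mean $z$ satisfies $\phi_T(z)\ge|T|/p$ and $z([p])=(m+1)/2$. Proposition 2 with $K=[p]$ gives $\gamma\ge\theta$. It also gives $\tau\ge\theta$, as in the proof of Theorem 2. That theorem with $w=d$ gives $\tau\le\theta$.

It remains to prove $\gamma\le\theta$. Fix $z>0$ and $\beta$. First let $A\succ0$ and $t>r_A(z,\beta)$. By (7), for each $c\ge0$ one of the finitely many points $z^\pi$ satisfies $c^\top z^\pi\le\theta c^\top z$. By separation, some convex combination $z'$ of these points satisfies $z'\le\theta z$.

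Scaling shows that $(z',\theta\beta,\theta^2t)$ lies in $\operatorname{conv}Z_Q(A)$. Mixing with the origin shows the same for $(z'/\theta,\beta,\theta t)$. On each chain, the entries of the mean are the tail probabilities of the number of active indicators. Since $z'/\theta\le z$, a monotone coupling on each chain enlarges the supports so that their mean becomes $z$. Hence $g_A(z,\beta)\le\theta t$, and so $g_A(z,\beta)\le\theta r_A(z,\beta)$.

For singular $A$ we have $g_A\le g_{A+\varepsilon I}\le\theta r_{A+\varepsilon I}$ at $(z,\beta)$. Since $G_Q$ is complete, Lemma 1 gives $g_{hh^\top}=(h^\top\beta)^2/\phi_T(z)$, where $T$ is the support of $h$. Consequently $r_H(z,\beta)$ is the maximum of

$$\sum_{T\ne\emptyset}\frac{\beta^\top H^T\beta}{\phi_T(z)}$$

over matrices $H^T\succeq0$, one supported on each $T\times T$, whose sum is $H$. The maximizers for $H=A+\varepsilon I$ are bounded, and their limit points as $\varepsilon\downarrow0$ are feasible for $A$. Thus $\limsup r_{A+\varepsilon I}(z,\beta)\le r_A(z,\beta)$. Remark 1 completes the proof. ∎

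The breadth of $Q_{d,m}$ is $d$. Taking $m=1$ attains the lower bound in Theorem 1, and letting $m\to\infty$ approaches the upper bound. Neither bound can be improved as a function of $d$.

### 4.2 Cardinality constraint

The following statement covers cardinality, knapsack and conflict constraints at once.

**Proposition 6.** *Let $Q$ be closed under taking subsets. If its maximal members are pairwise disjoint, then $\gamma(Q)$ and $\tau(Q)$ are finite. Otherwise both are infinite.*

*Proof.* If the maximal members are disjoint, they are the components of $G_Q$, and every clique is a member. Then $Q$ is uncrossable and mergeable.

Conversely, suppose that either quantity is finite. Then (P) holds. Since all singletons are members, $G_Q$ has no induced path, so its components are cliques. Add the singletons of a component one at a time. Uncrossability, or (M), shows that each resulting set is a member. Hence the components are the maximal members. ∎

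In particular, both quantities are infinite for $\mathbf 1^\top z\le q$ with $2\le q<p$. They are also infinite for the single constraint $z_1+z_2\le1$ when $p\ge3$. The set with $q=1$ is cross-free.

### 4.3 Strong hierarchy constraints

A *strong hierarchy* is a set $Q$ defined by constraints of the form $z_i\le z_j$. Its *width* is the largest number of indices that are pairwise incomparable under $\preceq$. These are the only sets with bounded ratio that allow both the empty and the full model.

**Proposition 7.** *Let $\mathbf 0,\mathbf 1\in Q$. Then $\gamma(Q)<\infty$ if and only if $Q$ is a strong hierarchy. If its width is $d$, then*

$$\frac{d+1}2\le\gamma(Q)\le d,\qquad\frac{d+1}2\le\tau(Q)\le\frac{d(p+1)}{p+d}.$$

*Proof.* The graph $G_Q$ is complete, so $Q$ is uncrossable exactly when it is closed under unions and intersections. By Birkhoff's theorem [6], the families with this property that contain $\emptyset$ and $[p]$ are the strong hierarchies.

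The smallest member containing $i$ is $\{j\mid i\preceq j\}$, so the breadth equals the width. By Dilworth's theorem [8], an order of width $d$ can be partitioned into $d$ chains. Now apply Theorems 1 and 2. ∎

The least squares experiments in [18] use $n$ features and all their second-order interactions. There $d=n(n+1)/2$ and $p=d+n$, which gives

$$\frac{n^2+n+2}4\le\tau(Q)\le\frac{(n+1)^2}4.$$

### 4.4 Weak hierarchy

Let $Q_{\rm wh}=\{z\in\{0,1\}^p\mid z_p\le\sum_{i<p}z_i\}$. The two classifications differ on this set.

**Proposition 8.** *If $p\ge3$, then $\gamma(Q_{\rm wh})=\infty$ and $p/2\le\tau(Q_{\rm wh})\le(p+1)/2$.*

*Proof.* The members $\{1,p\}$ and $\{2,p\}$ cross, and their intersection is infeasible. On the other hand, $Q_{\rm wh}$ contains $\mathbf 0$ and $\mathbf 1$, is closed under unions, and has breadth $p-1$. ∎

Any system of constraints $z_i\le\sum_{j\in H_i}z_j$ with nonempty sets $H_i$ also defines a family closed under unions. The bound $\tau\le(p+1)/2$ therefore holds for all such systems.

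## 5 A note on semidefinite formulations

The semidefinite relaxations in [3, 18] replace $\beta^\top A\beta$ by $\langle A,B\rangle$. They impose $B\succeq\beta\beta^\top$ and constraints

$$\begin{pmatrix}a^\top z_T&\beta_T^\top\\ \beta_T&B_T\end{pmatrix}\succeq0,$$

where subscripts denote restriction to $T$, and $a^\top z_T\ge1$ for every member that meets $T$.

Such a vector $a$ satisfies $a^\top z_T\ge\phi_T(z)$ on $\operatorname{conv}(Q)$. By (5), the matrix in Lemma 5 satisfies all these constraints simultaneously. For $A\succ0$, none of these relaxations is therefore stronger than $\nu_r$. The lower bounds on $\gamma$ and $\tau$ apply to them even if all sets $T$ are used and the valid equations $B_{ij}=0$ are added for nonadjacent pairs.

The upper bounds use rank-one terms with supports of unrestricted size. They do not give guarantees for implementations that keep only small sets $T$.

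## 6 Conclusions

We have classified the constraints on indicator variables by the worst-case strength of rank-one convexification. Cross-free sets give ideal formulations, and uncrossable sets give a factor of the order of their breadth. For all other sets, the guarantee is of the same order as that of the perspective reformulation. Under nonnegative penalties the relevant class is that of mergeable sets, which includes weak hierarchies.

The bounds on $\gamma(Q)$ are best possible in terms of the breadth, but they leave a factor of less than two for an individual set. We do not know an exact formula for $\gamma(Q)$ or $\tau(Q)$ for a general strong hierarchy.
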